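# Independent Parameter Noise Makes Constrained Reinforcement Learning PPAD-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for *Constrained Reinforcement Learning* (CRL) explore either by perturbing every action (*action-based* exploration) or by perturbing a deterministic policy once per episode (*parameter-based* exploration). Current last-iterate theory treats the two alike, under a gradient domination assumption. We prove that they differ in computational complexity, already in tabular problems with two actions and a uniform initial distribution. With independent parameter noise, as in PGPE and evolution strategies, the problem looks benign. Every occupancy measure is attainable, strong duality holds, and the Lagrangian has no spurious local minima. Yet finding an approximately feasible hyperpolicy is *PPAD-hard*, and PPAD-complete under randomized reductions, whereas the action-based problem is a linear program. Hence no algorithm has a polynomial last-iterate guarantee for these hyperpolicies, unless Nash equilibria can be computed efficiently. We also show, unconditionally, that gradient domination fails and that the primal-dual method `C-PGPE` can stay infeasible forever. If the noise is bounded away from zero, even the unconstrained problem is NP-hard at constant accuracy. Finally, we show that independence is the cause, by giving two correlated hyperpolicies for which the problem is tractable.

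## 1 Introduction

In Constrained Reinforcement Learning (CRL), an agent minimizes an expected cost while keeping other expected costs below given thresholds (Altman, 1999). Since a single controller is deployed in the end, one wants *last-iterate* guarantees: the final parameters, and not an average over the run, should be nearly optimal and nearly feasible.

Policy gradient methods approach this task in two ways. *Action-based* (AB) methods, such as REINFORCE (Williams, 1992), draw fresh noise at every step. *Parameter-based* (PB) methods, such as PGPE (Sehnke et al., 2010) and evolution strategies (Salimans et al., 2017), draw a deterministic policy from a *hyperpolicy* and follow it for a whole episode. The usual hyperpolicy is a Gaussian with diagonal covariance.

For AB methods, last-iterate global convergence is well established (Ying et al., 2022; Ding et al., 2023; Mondal and Aggarwal, 2024). In tabular problems, $\widetilde{\mathcal O}(\epsilon^{-2})$ gradient evaluations suffice with multiple constraints and no coverage assumption (Lu et al., 2026). Montenegro et al. (2024) extended the theory to PB methods. Their algorithm `C-PG` converges under either paradigm if the Lagrangian is gradient dominated, and Montenegro et al. (2025) build on the same assumption. However, the sufficient conditions given for it by Montenegro et al. (2024, Remark 3.1) all concern AB policies. This leaves a basic question open: *does parameter-based CRL admit an efficient, globally convergent method, even in the tabular case?*

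**Original Contribution.** We answer this question negatively for independent noise, and we identify the obstruction.

- In Section 3.1, we prove that hyperpolicies with independent noise attain every occupancy measure. Their Lagrangian has a saddle point and no spurious local minima.
- In Section 3.2, we prove our main result: finding a nearly feasible hyperpolicy is nevertheless PPAD-hard. We also give a matching upper bound.
- In Section 3.3, we show unconditionally that gradient domination fails and that `C-PG` can be trapped. We also prove NP-hardness without constraints when the noise cannot vanish.
- In Section 4, we show that correlating the noise across states restores tractability.

Appendix A discusses related works, and Appendix B contains all proofs.

## 2 Preliminaries

**Notation.** We write $[\![n]\!]:=\{1,\dots,n\}$ and $(x)^+:=\max\{0,x\}$, applied entrywise to vectors. The set of distributions over a finite set $\mathcal X$ is $\Delta(\mathcal X)$, and $\Phi$ is the standard normal distribution function.

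**Constrained Markov Decision Processes.** A CMDP has finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $P$, a discount factor $\gamma\in(0,1)$, costs $c_0,\dots,c_U:\mathcal S\times\mathcal A\to[0,1]$, and thresholds $b_1,\dots,b_U$. Throughout, the initial distribution $\mu_0$ has full support. The *occupancy measure* of a policy $\pi$ is $d^\pi(s,a):=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a)$. These measures form the polytope

$$\mathcal D:=\Big\{d\ge0:\ \sum_a d(s,a)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}P(s|s',a')d(s',a')\ \ \forall s\Big\}.$$

Each $d\in\mathcal D$ is the occupancy measure of exactly one stationary policy, namely $\pi(a|s)\propto d(s,a)$ (Altman, 1999).

**Action-based and Parameter-based Exploration.** Both paradigms are described by a table $p\in\mathcal P:=\Delta(\mathcal A)^{\mathcal S}$. The AB agent draws an action from $p_s$ at every visit to $s$. We call its occupancy measure $d_{\mathrm A}(p)$. The PB agent draws $f(s)\sim p_s$ once, independently across states, and then follows the deterministic policy $f$. The occupancy measure of this *factorized hyperpolicy* is

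$$d_{\mathrm P}(p):=\sum_{f:\mathcal S\to\mathcal A}\Big(\prod_s p_s(f(s))\Big)d^f\ \in\mathcal D.$$

Any diagonal Gaussian over tabular parameters, followed by greedy action selection, is factorized. For $\mathcal A=\{0,1\}$, the *Gaussian hyperpolicy* draws $\boldsymbol\theta\sim\mathcal N(\boldsymbol\rho,\sigma^2I)$ and plays $f(s)=\mathbb 1\{\theta_s>0\}$. Then $p_s(1)=\Phi(\rho_s/\sigma)$, so $\boldsymbol\rho$ parameterizes the interior of $\mathcal P$.

**Constrained Optimization Problem.** For $\dagger\in\{\mathrm A,\mathrm P\}$, let $J_{\dagger,i}(p):=\langle c_i,d_\dagger(p)\rangle$ and consider

$$\min_{p\in\mathcal P}J_{\dagger,0}(p)\quad\text{s.t.}\quad J_{\dagger,i}(p)\le b_i\quad\forall i\in[\![U]\!].\tag{1}$$

The AB problem is a linear program over $\mathcal D$. We assume it is feasible and call its value $J^*$. An *$\epsilon$-solution* satisfies $J_{\dagger,0}(p)\le J^*+\epsilon$ and $J_{\dagger,i}(p)\le b_i+\epsilon$ for all $i$. *Polynomial* always means polynomial in the input length, $(1-\gamma)^{-1}$, $\epsilon^{-1}$ and $1/\min_s\mu_0(s)$.

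**Regularized Lagrangian.** Drop $\dagger$ and let $\mathbf J:=(J_1,\dots,J_U)$. `C-PG` alternates gradient descent in the parameters with projected gradient ascent in $\boldsymbol\lambda\ge0$ on

$$\mathcal L_\omega:=J_0+\langle\boldsymbol\lambda,\mathbf J-\mathbf b\rangle-\tfrac\omega2\|\boldsymbol\lambda\|_2^2.$$

Its PB version is called `C-PGPE`. For $\omega>0$, maximizing over $\boldsymbol\lambda$ gives the *primal function* $H_\omega=J_0+\frac1{2\omega}\|(\mathbf J-\mathbf b)^+\|_2^2$. Montenegro et al. (2024) prove convergence up to an error $\beta_1/\alpha_1$ under *weak gradient domination*. This requires, for some $\psi\in[1,2]$ and all parameters and multipliers in the algorithm's domain, that

$$\|\nabla_{\boldsymbol\rho}\mathcal L_0(\boldsymbol\rho,\boldsymbol\lambda)\|_2^\psi\ge\alpha_1\Big(\mathcal L_0(\boldsymbol\rho,\boldsymbol\lambda)-\inf_{\boldsymbol\rho'}\mathcal L_0(\boldsymbol\rho',\boldsymbol\lambda)\Big)-\beta_1.\tag{2}$$

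## 3 Hardness of Last-Iterate Global Convergence

In this section, we study problem (1) for factorized hyperpolicies. Table 1 collects the results, including those of Section 4.

| Exploration | Attains all of $\mathcal D$ | Spurious local minima of $H_\omega$ | Finding an $\epsilon$-solution |
|---|---|---|---|
| AB (known) | Yes | No | Polynomial |
| PB, independent noise | Yes (Thm. 3.1) | Yes (Thm. 3.3) | PPAD-hard (Thm. 3.2) |
| PB, shared noise (Thm. 4.1) | Yes | No | Polynomial |
| PB, determinantal (Thm. 4.2) | Yes | No | Polynomial |

Table 1: Tabular CRL under four exploration schemes with the same parameter space $\mathcal P$.

### 3.1 Expressiveness and Strong Duality

Factorized hyperpolicies form a small, nonconvex family of mixtures. Still, nothing is lost by restricting to them.

**Theorem 3.1** (Benign Lagrangian). *In every CMDP:*

1. *$d_{\mathrm P}(\mathcal P)=\mathcal D$, so the AB and PB problems have the same value;*
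2. *the PB Lagrangian $\mathcal L_0$ has a saddle point on $\mathcal P\times\mathbb R^U_{\ge0}$;*
3. *for every $\boldsymbol\lambda$, every local minimizer of $\mathcal L_0(\cdot,\boldsymbol\lambda)$ on $\mathcal P$ is global.*

The first statement comes from Brouwer's fixed point theorem. The next result shows that this nonconstructive step cannot be made efficient.

### 3.2 Computational Complexity

PPAD is the class of search problems that reduce to finding approximate Brouwer fixed points (Papadimitriou, 1994). Computing a Nash equilibrium is complete for it (Daskalakis et al., 2009; Chen et al., 2009).

**Theorem 3.2** (Complexity of Parameter-based CRL). *Consider the task of finding an $\epsilon$-solution of the PB problem in a given CMDP.*

1. *It is PPAD-hard. This holds with two actions, uniform $\mu_0$, $c_0=0$, costs in $\{0,1\}$, and $U$, $(1-\gamma)^{-1}$, $\epsilon^{-1}$ polynomial in $|\mathcal S|$.*
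2. *It reduces in randomized polynomial time to a problem in PPAD.*
3. *It can be solved in time $(2+U/\epsilon)^{\mathcal O(U)}$ times a polynomial.*

The theorem has three consequences. First, unless PPAD problems are solvable in randomized polynomial time, no method that outputs a factorized hyperpolicy has a polynomial guarantee. Natural gradients, augmented Lagrangians, learned variances and exact knowledge of the model do not help. Second, the difficulty is specific to the *last iterate*, since an optimal mixture of polynomially many deterministic policies is easy to compute (Theorem 4.1). Third, strong duality and the absence of spurious local minima of the Lagrangian do not together make a constrained policy search tractable.

The mechanism is that a PB agent repeats its action whenever it revisits a state. At long horizons, the occupancy of a state can be dominated by rare draws that confine the agent to a loop. The probability of such a draw is a *product* over all actions in the loop, however seldom some of them are used. Linear constraints on occupancies thus become multiplicative equations in $p$. A rarely used transition lets one equation depend on another variable while barely affecting that variable's own equation. This gives the one-way wires of a circuit.

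### 3.3 Failure of Gradient Domination

The same construction gives a failure that needs no complexity assumption.

**Theorem 3.3** (A Trap for `C-PGPE`). *Fix $\sigma>0$. There are a feasible two-action CMDP with uniform $\mu_0$, constants $v,L>0$, and a nonempty open set $O$ of means of the Gaussian hyperpolicy such that, for every $\omega>0$:*

1. *$H_\omega$ has a local minimizer in $O$ that is not global and has $\|(\mathbf J-\mathbf b)^+\|_2=v$;*
2. *condition (2) can hold only if $\beta_1/\alpha_1\ge v^2/\omega$;*
3. *`C-PGPE` with exact gradients, $\boldsymbol\rho_0\in O$, $\boldsymbol\lambda_0=0$, and learning rates $\zeta_{\boldsymbol\lambda}=1/\omega$ and $\zeta_{\boldsymbol\rho}\le\omega/L$ has $\|(\mathbf J-\mathbf b)^+\|_2\ge v$ at every iterate.*

These learning rates have the form that Montenegro et al. (2024) prescribe for exact gradients. Their theorem is conditional on (2), so it is not contradicted, but its error term diverges here as $\omega\to0$. The trap lies in the interior of $\mathcal P$, so it is not caused by saturating probabilities. It has no AB counterpart, because $d_{\mathrm A}$ is a homeomorphism onto $\mathcal D$ and $H_\omega$ is convex in $d$.

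So far, the hyperpolicy could become arbitrarily close to deterministic. If $\sigma$ is fixed and $\boldsymbol\rho\in[-1,1]^{\mathcal S}$, then $p$ ranges only over

$$\mathcal P_\eta:=\{p:\ \eta\le p_s(1)\le1-\eta\ \ \forall s\},\qquad\eta=\Phi(-1/\sigma).$$

The AB problem on $\mathcal P_\eta$ is an ordinary MDP with two noisy actions. The PB problem is not.

**Theorem 3.4** (Persistent Noise). *For all rational $\gamma\in(0,1)$ and $\eta\in(0,1/2)$, there is a constant $\epsilon_0>0$ such that minimizing $J_{\mathrm P,0}$ over $\mathcal P_\eta$ to accuracy $\epsilon_0$ is NP-hard. This holds with two actions, uniform $\mu_0$, and no constraints.*

## 4 Correlated Hyperpolicies

In this section, we keep one deterministic policy per episode and the same parameter space. We change only the dependence between states.

### 4.1 Shared Noise

Order the actions, draw a single $\xi$ uniformly from $[0,1)$, and play $f_\xi(s):=\min\{a:\sum_{a'\le a}p_s(a')>\xi\}$. Let $d_{\mathrm S}(p):=\mathbb E[d^{f_\xi}]$. With two actions, this is the Gaussian hyperpolicy with covariance $\sigma^2\mathbf 1\mathbf 1^\top$ in place of $\sigma^2I$.

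**Theorem 4.1** (Shared Noise). *The map $d_{\mathrm S}:\mathcal P\to\mathcal D$ is a homeomorphism, and its inverse can be computed from at most $|\mathcal S||\mathcal A|$ occupancy measures of deterministic policies. Hence every local minimizer of $H_\omega$ is global, and problem (1) is solvable exactly in polynomial time.*

The existence part of the proof is the policy splitting of Feinberg and Rothblum (2012). The map $d_{\mathrm S}$ is only piecewise linear, so smooth analyses such as that of `C-PG` do not apply to it. The next hyperpolicy is smooth, but it needs a simulator.

### 4.2 Determinantal Noise

Let $P_f$ be the state transition matrix of $f$, and define

$$\nu_p(f)\propto\det(I-\gamma P_f)\prod_sp_s(f(s)).$$

**Theorem 4.2** (Exact Equivalence with AB Exploration). *For every $p\in\mathcal P$, we have $\mathbb E_{f\sim\nu_p}[d^f]=d_{\mathrm A}(p)$. A draw from $\nu_p$ takes at most $|\mathcal S|/(1-\gamma)$ calls to a transition simulator in expectation.*

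No determinant is needed for gradients either. For a smooth positive parameterization of $p$, let $Z(f):=\sum_s\nabla\log p_s(f(s))$. Differentiating $\nu_p$ gives $\nabla J_i=\operatorname{Cov}(Z(f),\langle c_i,d^f\rangle)$, which two independent draws and their episodes estimate without bias. With this hyperpolicy, the AB and PB Lagrangians are the same function.

## 5 Conclusions

Global last-iterate convergence in CRL depends on how the agent explores. With independent parameter noise, an optimal hyperpolicy always exists, but finding one is as hard as finding a Nash equilibrium. Suitably correlated noise removes the obstruction. Our lower bounds are worst-case statements, and the PPAD reduction uses a horizon that is a large polynomial in $|\mathcal S|$. We leave open whether PPAD-hardness persists at a fixed discount factor.

# Appendix

## A Related Works

**Comparisons of Exploration Paradigms.** Zhao et al. (2011) compare the variances of REINFORCE and PGPE. Vemula et al. (2019) compare how the two paradigms scale with horizon and dimension. The differences found there are polynomial. If no decision state can be visited twice, then $d_{\mathrm P}=d_{\mathrm A}$, as in Kuhn's (1953) correspondence between behavioral and mixed strategies. Our results concern what happens when states recur.

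**Hardness of Policy Search.** NP-hardness is known for restricted policy classes, such as deterministic policies in CMDPs (Feinberg, 2000) and stochastic controllers under partial observability (Vlassis et al., 2012). PPAD-hardness is known for equilibria of stochastic games (Daskalakis et al., 2023). Theorem 3.2 concerns a single agent, full observability, and a class that always contains an optimum. To our knowledge, it is the first complexity separation between the two exploration paradigms.

**Tools.** We reduce from Pure-Circuit (Deligkas et al., 2022) through a variant of the threshold games of Papadimitriou and Peng (2021). The weights $\nu_p$ of Section 4.2 have the form of Wachspress coordinates (Warren, 1996), and we sample them with the algorithm of Wilson (1996).

## B Proofs

### B.1 Proof of Theorem 3.1

**Part I: expressiveness.** Let $G_{s,a}(p)$ be the expectation of $\sum_{a'}d^f(s,a')$ when $f(s)=a$ and the other actions are drawn from $p$. It is continuous in $p$ and lies in $[g_0,1]$, where $g_0:=(1-\gamma)\min_s\mu_0(s)$. By independence, $d_{\mathrm P}(p)(s,a)=p_s(a)G_{s,a}(p)$.

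Given $\bar d\in\mathcal D$ with policy $\bar\pi$, define a continuous map $\Psi:\mathcal P\to\mathcal P$ by

$$\Psi(p)_s(a):=\frac{\bar\pi(a|s)/G_{s,a}(p)}{\sum_{a'}\bar\pi(a'|s)/G_{s,a'}(p)}.\tag{3}$$

By Brouwer's theorem, it has a fixed point $p$. There, $d_{\mathrm P}(p)(s,\cdot)\propto\bar\pi(\cdot|s)$ for all $s$. Thus $d_{\mathrm P}(p)$ and $\bar d$ are points of $\mathcal D$ with the same policy, so they are equal.

**Part II: saddle point.** By linear programming duality, the Lagrangian has a saddle point $(d^*,\boldsymbol\lambda^*)$ on $\mathcal D\times\mathbb R^U_{\ge0}$. Replace $d^*$ by a preimage under $d_{\mathrm P}$.

**Part III: local minima.** Up to a constant, $\mathcal L_0(\cdot,\boldsymbol\lambda)$ equals $J:=\langle c,d_{\mathrm P}(\cdot)\rangle$ for some cost $c$, and $J$ is affine in each $p_s$. Let $p$ be a local minimizer, and consider the face of $\mathcal P$ that contains $p$ in its relative interior.

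For any small displacement $(\Delta_s)_s$ within this face, the average of $J(p+(\pm\Delta_s)_s)$ over independent signs is $J(p)$. Every term is at least $J(p)$, so all are equal. Hence the polynomial $J$ is constant on the face.

If $f'$ is obtained from $f$ by switching to action $a$ at state $s$, their value functions satisfy

$$V^{f'}-V^f=A^f(s,a)\,(I-\gamma P_{f'})^{-1}\mathbf e_s,$$

where $A^f$ is the advantage function. The vector $(I-\gamma P_{f'})^{-1}\mathbf e_s$ is nonnegative and nonzero. Since $\mu_0>0$, adjacent vertices with equal $J$ have equal value functions. So all vertices of the face share one value function $V$.

If $V$ is not optimal, some pair $(s,a)$ has negative advantage. Switching to it then strictly improves every vertex of the face. Moving $p_s$ toward $a$ therefore decreases $J$, a contradiction. ∎

### B.2 Encoding a Circuit in a CMDP

A *sign game* has players $i\in[\![m]\!]$, with $m\ge2$. Each player has a bias $\vartheta_i\in[-2,2]$ and a set $I(i)\subseteq[\![m]\!]\setminus\{i\}$ of at most two inputs. For $y\in[-1,1]^m$, let $g_i:=\vartheta_i-\sum_{j\in I(i)}y_j$. We call $y$ an *equilibrium* if, for every $i$,

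$$g_i\ge\tfrac14\ \Rightarrow\ y_i=1,\qquad g_i\le-\tfrac14\ \Rightarrow\ y_i=-1.$$

**Lemma B.1.** *Given a sign game with biases in $\{-1,0,\pm\frac12\}$, it is PPAD-hard to report which coordinates equal $1$ and which equal $-1$ in some equilibrium.*

*Proof.* An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ to the nodes so that the following rules hold.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete (Deligkas et al., 2022).

Create one player per node. Read $y=1$ as $1$, $y=-1$ as $0$, and anything else as $\bot$. The output of a NOR gate gets the gate's two inputs and bias $-1$. Its $g$ equals $1$ if both inputs are $-1$, and is at most $-1$ if some input is $1$.

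For a PURIFY gate with input $j$, add two auxiliary players with input $j$ and biases $\frac12$ and $-\frac12$. At least one of them has $|g|\ge\frac12$, and both equal $-y_j$ when $y_j=\pm1$. Give each output of the gate bias $0$ and its own auxiliary player as input. ∎

**Convention.** Let $\delta:=m^{-2C}$ for a large absolute integer $C$. We write $X\lesssim Y$ if $X\le m^{c}Y$ for an absolute constant $c$ *that does not depend on $C$*, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Only finitely many constants $c$ occur. We can therefore fix $C$ last, so that each factor $m^c\delta^{1/4}$ is as small as needed.

**The MDP.** Given a sign game, we build the following states, each with two actions.

- **Player states** $s_i$, for $i\in[\![m]\!]$. Action $a\in\{0,1\}$ leads to $u_{j,1-a}$ with probability $\delta$ for each $j\in I(i)$, and to $u_{i,a}$ otherwise. Let $R(i,a)$ be this set of at most three successors.
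- **Relays** $u_{i,a}$, for $i\in[\![m]\!]$ and $a\in\{0,1\}$. Action *pass* leads to $w$, and action *back* leads to $z$.
- **A gate** $w$. Action *pass* leads to an absorbing **sink**, and action *back* leads to $z$.
- **Selector states** $z=z_1,\dots,z_{3m-1}$. List the player states and relays as $v_1,\dots,v_{3m}$. The two actions of $z_k$ lead to $v_k$ and to $z_{k+1}$, where $z_{3m}:=v_{3m}$.
- **Feeders.** For each $i$, there are $1/\delta$ states whose actions both lead to $s_i$.

Let $\mu_0$ be uniform and $\gamma:=1-\delta^{20}$. Each state has initial mass $\asymp\delta$. The feeders of one player have total mass $\asymp1$, and all non-feeders together have mass $\lesssim\delta$.

Under a deterministic policy $f$, the selector leads from $z$ to one state $v_k$, which we say that $f$ *selects*. An *excursion* runs from $z$ until the next arrival at $z$ or at the sink. We call $f$ *closed* if an excursion returns to $z$ with probability one.

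Let $\mathrm{hit}(f)$ be the probability of ever visiting $z$ when starting from $\mu_0$. For a state-action pair $e$ outside the sink, define

$$F^f(e):=\mathbb 1\{f\text{ is closed}\}\cdot\mathrm{hit}(f)\cdot\Pr(\text{an excursion uses }e).$$

**Lemma B.2.** *For all such $f$ and $e$, we have $F^f(e)\lesssim d^f(e)\le F^f(e)+2\delta^{19}$.*

*Proof.* From any state, the agent arrives at $z$ or the sink within $\ell:=3m+2$ steps, using each pair at most once on the way.

Suppose $f$ is not closed. An excursion has at most one random transition, and each of its outcomes has probability at least $\delta$. So each excursion ends in the sink with probability at least $\delta$. Hence $d^f(e)\le(1-\gamma)(1+1/\delta)\le2\delta^{19}$.

Suppose $f$ is closed. Before the first visit to $z$, the pair $e$ is used at most once. If $z$ is reached, excursion number $k\ge0$ takes place between times $k$ and $(k+2)\ell$. Therefore

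$$F^f(e)\,(1-\gamma)\sum_{k\ge0}\gamma^{(k+2)\ell}\le d^f(e)\le F^f(e)+(1-\gamma).$$

The factor multiplying $F^f(e)$ on the left is at least $\gamma^{2\ell}/\ell\ge1/(2\ell)$. ∎

**The constraints.** Let $\bar d\in\mathcal D$ be the convex combination of the occupancy measures of the policies below. Unspecified actions are fixed arbitrarily.

| Policy | Weight |
|---|---|
| For each relay $u$: select $u$; all relays and $w$ play *back* | $\delta^3$ |
| For each relay $u$: select $u$; all relays play *pass*, $w$ plays *back* | $\delta^{10}$ |
| For each $(i,a)$: select $s_i$ and play $a$ there; all relays and $w$ play *back* | $\delta^{13-a\vartheta_i}$ |
| The uniform stochastic policy | $\delta^{20}$ |
| All relays and $w$ play *pass* | the remainder |

The policies in the first three rows are closed and have $\mathrm{hit}\ge1/2$. The fourth row makes every entry of $\bar d$ positive. The last policy is not closed. By Lemma B.2,

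$$\bar d(u,\textit{back})\asymp\delta^3,\qquad\bar d(u,\textit{pass})\asymp\delta^{10},\qquad\bar d(s_i,a)\asymp\delta^{13-a\vartheta_i}\in[\delta^{15},\delta^{11}].\tag{4}$$

Set $c_0:=0$, and impose the constraint $d(e)\le\bar d(e)$ for every pair $e$, using the indicator of $e$ as its cost. This CMDP is feasible because $\bar d\in\mathcal D$.

**Decoding.** For $p\in\mathcal P$, write $p_{i,a}:=p_{s_i}(a)$, and let $h_{i,a}$ be the projection of $p_{i,a}$ onto $[\delta,1-\delta]$. Define $y_i(p)\in[-1,1]$ by

$$\frac{h_{i,1}}{h_{i,0}}=\Big(\frac{1-\delta}{\delta}\Big)^{y_i(p)}.$$

This function is continuous. It equals $1$ exactly when $p_{i,0}\le\delta$, and $-1$ exactly when $p_{i,1}\le\delta$.

**Lemma B.3.** *If $d_{\mathrm P}(p)\le\bar d+\delta^{20}$ entrywise, then $y(p)$ is an equilibrium of the sign game.*

*Proof.* Both $d_{\mathrm P}(p)$ and $\bar d$ sum to one and have $\lesssim1/\delta$ entries. So they differ by $\lesssim\delta^{19}$ in every entry. Draw $f$ from the hyperpolicy and let $F:=\mathbb E[F^f]$. By Lemma B.2, $F$ also satisfies the three relations in (4).

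Let $\alpha_v$ be the probability that $f$ selects $v$. Let $r_u$ and $q$ be the probabilities of *back* at relay $u$ and at $w$. The selection and the actions at player states, relays and $w$ are mutually independent.

**Part I: the relay equations.** Policies that select a player state contribute at most $\sum_{i,a}F(s_i,a)\lesssim\delta^{11}$ to any entry of $F$. This is negligible for the two entries of a relay $u$. All other contributions to these entries come from policies that select $u$.

Such a policy is closed if $u$ plays *back*. If $u$ plays *pass*, it is closed exactly when $w$ plays *back*, and then $\mathrm{hit}(f)\ge1/2$. Thus

$$\alpha_u(1-r_u)\,q\asymp\delta^{10},\qquad\alpha_u\,r_u\,\chi_u\asymp\delta^3,\tag{5}$$

where $\chi_u:=\mathbb E[\mathrm{hit}(f)\mid f\text{ selects }u,\ f(u)=\textit{back}]$.

For $u=u_{i,a}$, consider trajectories that start at $u$ or at a feeder of $s_i$. They give

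$$\delta+p_{i,a}\lesssim\chi_u\le1.\tag{6}$$

In particular, (5) implies $r_u\gtrsim\delta^3$ for every relay.

**Part II: the player equations.** A policy that selects $s_i$ and plays $a$ there is closed exactly when $w$ plays *back* or all relays in $R(i,a)$ do. In either case, every feeder of $s_i$ leads to $z$, so $\mathrm{hit}(f)\asymp1$. Hence

$$F(s_i,a)\asymp\alpha_{s_i}\,p_{i,a}\Big(q+\prod_{u\in R(i,a)}r_u\Big).\tag{7}$$

**Part III: the auxiliary probabilities.** The product in (7) is $\gtrsim\delta^9$, while $F(s_i,a)\lesssim\delta^{11}$. Choosing $a$ with $p_{i,a}\ge1/2$ gives $\alpha_{s_i}\lesssim\delta^2$ for every $i$. So some relay has $\alpha_u\gtrsim1$.

For that relay, (5) and (6) give $r_u\lesssim\delta^2$, and then $q\asymp\delta^{10}$. Substituting this value of $q$ into (5) shows that *every* relay has $\alpha_u\asymp1$, and hence $r_u\lesssim\delta^2$.

We can now bound $\chi_u$ from above for $u=u_{i,a}$. Except with conditional probability $\lesssim\delta^2$, neither $w$ nor any other relay plays *back*. In that case, a trajectory from a feeder reaches $z$ only through $u$, which happens with probability at most $\mathbb 1\{f(s_i)=a\}+\delta$. The non-feeders have mass $\lesssim\delta$. Together with (6), this gives $\chi_u\asymp\delta+p_{i,a}\asymp h_{i,a}$. By (5),

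$$r_{u_{i,a}}\asymp\delta^3/h_{i,a}.\tag{8}$$

**Part IV: the equilibrium condition.** Since $q\asymp\delta^{10}$, the product dominates in (7). Divide the case $a=1$ by the case $a=0$, and use (4) and (8):

$$\delta^{-\vartheta_i}\asymp\frac{p_{i,1}/h_{i,1}}{p_{i,0}/h_{i,0}}\prod_{j\in I(i)}\frac{h_{j,1}}{h_{j,0}}.$$

Because $h_{j,1}/h_{j,0}\asymp\delta^{-y_j}$, this reads

$$\frac{p_{i,1}/h_{i,1}}{p_{i,0}/h_{i,0}}\asymp\delta^{-g_i}.$$

If $g_i\ge1/4$, the left side exceeds $2$ by the choice of $C$. Its numerator is at most $1/(1-\delta)\le2$, so $p_{i,0}<h_{i,0}$. This forces $p_{i,0}<\delta$, and thus $y_i=1$. The case $g_i\le-1/4$ is symmetric. ∎

### B.3 Proof of Theorem 3.2

**Part I: hardness.** Apply the construction to a game from Lemma B.1, with $\epsilon:=\delta^{20}$. All weights are rational because $1/\delta$ is a perfect square. The numbers $|\mathcal S|$, $U$, $(1-\gamma)^{-1}$ and $\epsilon^{-1}$ are polynomial in $m$, and $\bar d$ is computed by solving $\mathcal O(m)$ linear systems. By Lemma B.3, any $\epsilon$-solution $p$ gives an equilibrium $y(p)$. Comparing each $p_{i,a}$ with $\delta$ identifies its coordinates equal to $\pm1$.

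**Part II: reduction to PPAD.** Compute an optimal $\bar d$ by linear programming, and consider the map $\Psi$ in (3). The policy $\pi$ of $d_{\mathrm P}(p)$ satisfies $\pi(a|s)\propto p_s(a)G_{s,a}(p)$, while $\bar\pi(a|s)\propto\Psi(p)_s(a)G_{s,a}(p)$. Since $G_{s,a}\in[g_0,1]$, the standard perturbation bound for occupancy measures gives

$$\|d_{\mathrm P}(p)-\bar d\|_1\le\frac{\max_s\|\pi(\cdot|s)-\bar\pi(\cdot|s)\|_1}{1-\gamma}\le\frac{2\|p-\Psi(p)\|_1}{(1-\gamma)g_0}.$$

It therefore suffices to find a fixed point of $\Psi$ to inverse-polynomial accuracy. By coupling the draws, each $G_{s,a}$ is $1$-Lipschitz in $\ell_1$. So $\Psi$ has a polynomial Lipschitz constant.

Extend $\Psi$ to the unit cube by Euclidean projection onto $\mathcal P$, and fix a grid of inverse-polynomial mesh. Draw polynomially many random seeds once, and use them to estimate $G$ by Monte Carlo at any requested grid point. The logarithm of the number of grid points is polynomial. By Hoeffding's inequality and a union bound, all estimates have the required accuracy with probability at least $2/3$.

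Piecewise linear interpolation of the resulting values of $\Psi$ is a polynomial-time computable Lipschitz map into $\mathcal P$. On the event above, it is uniformly close to $\Psi$. Finding an approximate fixed point of such a map is in PPAD (Papadimitriou, 1994). The projection of that point onto $\mathcal P$ is an $\epsilon$-solution.

**Part III: few constraints.** A basic optimal solution $\bar d$ has at most $|\mathcal S|+U$ positive entries, and at least one per state. The face of $\mathcal P$ with this support has dimension at most $U$ and at most $2^U$ vertices. It contains the fixed points of (3). On this face, $d_{\mathrm P}$ can be evaluated exactly by summing over the vertices. Each $J_{\mathrm P,i}$ is $1$-Lipschitz in $\ell_1$, so searching a grid of $(2+U/\epsilon)^{\mathcal O(U)}$ points finds an $\epsilon$-solution. ∎

### B.4 Proof of Theorem 3.3

**Part I: an infeasible basin.** Take the sign game with $m=2$, $I(1)=\{2\}$, $I(2)=\{1\}$, $\vartheta_2=0$, and $\vartheta_1=\vartheta\in[-2,2]$. Only the target $\bar d_\vartheta$ depends on $\vartheta$, and it does so continuously. Let $W_\vartheta(p):=\|(d_{\mathrm P}(p)-\bar d_\vartheta)^+\|_2^2$. By Theorem 3.1, $W_\vartheta$ has a zero. By Lemma B.3, every zero gives an equilibrium.

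Put $t_\vartheta:=1/2$ for $\vartheta<0$ and $t_\vartheta:=-1/2$ for $\vartheta\ge0$. Define the compact sets

$$K_\vartheta:=\{p:y_2(p)\ge t_\vartheta\},\qquad B_\vartheta:=\{p:y_2(p)=t_\vartheta\}.$$

The function $W_\vartheta$ has no zero on $B_\vartheta$. Indeed, an equilibrium with $|y_2|<1$ has $|y_1|<1/4$, and hence $|\vartheta-y_2|<1/4$. But $|\vartheta-t_\vartheta|\ge1/2$.

At $\vartheta=-2$, the only equilibrium is $(-1,1)$, so $K_\vartheta$ contains a zero of $W_\vartheta$. At $\vartheta=2$, the only equilibrium is $(1,-1)$, so it contains none. Let $\vartheta^*$ be the supremum of the values for which it contains a zero. The sets $K_\vartheta$ are compact and nondecreasing in $\vartheta$, so the supremum is attained and $\vartheta^*<2$.

For $\vartheta$ slightly above $\vartheta^*$, we have $K_\vartheta=K_{\vartheta^*}=:K$ and $B_\vartheta=B_{\vartheta^*}=:B$. As $\vartheta\downarrow\vartheta^*$, the value $\min_KW_\vartheta$ is positive and tends to zero, while $\min_BW_\vartheta$ has a positive limit. Fix $\vartheta$ close enough to $\vartheta^*$ that

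$$0<v^2:=\min_KW_\vartheta<\min_BW_\vartheta.$$

A minimizer $p^\circ$ over $K$ lies off $B$, so it is a local minimizer on $\mathcal P$. For $\vartheta$ close enough to $\vartheta^*$, the vector $d_{\mathrm P}(p^\circ)$ is close to $\bar d_{\vartheta^*}>0$. Then $p^\circ$ is interior and corresponds to a mean $\boldsymbol\rho^\circ$. The zeros of $W_\vartheta$ are also interior, since $\bar d_\vartheta>0$.

Let $O$ be the open set of means with $y_2>t_\vartheta$ and $W_\vartheta<\min_BW_\vartheta$. Since $H_\omega=W_\vartheta/(2\omega)$, statement 1 follows.

**Part II: gradient domination.** Let $\boldsymbol\lambda^\circ:=(\mathbf J(\boldsymbol\rho^\circ)-\mathbf b)^+/\omega$. This is the maximizer of $\mathcal L_\omega(\boldsymbol\rho^\circ,\cdot)$, which lies in the dual domain of `C-PG`. Then $\nabla_{\boldsymbol\rho}\mathcal L_0(\boldsymbol\rho^\circ,\boldsymbol\lambda^\circ)=\nabla H_\omega(\boldsymbol\rho^\circ)=0$ and $\mathcal L_0(\boldsymbol\rho^\circ,\boldsymbol\lambda^\circ)=v^2/\omega$. At a feasible mean, $\mathcal L_0(\cdot,\boldsymbol\lambda^\circ)\le0$. Substituting into (2) proves statement 2.

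**Part III: the iterates.** The first primal step is zero, because $c_0=0$ and $\boldsymbol\lambda_0=0$. With $\zeta_{\boldsymbol\lambda}=1/\omega$, every dual step sets $\boldsymbol\lambda_k=(\mathbf J(\boldsymbol\rho_k)-\mathbf b)^+/\omega$. The algorithm is therefore gradient descent on $H_\omega$.

The first two derivatives of $\mathbf J$ in $\boldsymbol\rho$ are bounded, so $H_\omega$ is $(L/\omega)$-smooth for some $L$ independent of $\omega$. With $\zeta_{\boldsymbol\rho}\le\omega/L$, the value of $H_\omega$ along each segment $[\boldsymbol\rho_k,\boldsymbol\rho_{k+1}]$ is at most $H_\omega(\boldsymbol\rho_k)$. The polygonal path of the iterates thus never meets $B$. It stays in $K$, where $W_\vartheta\ge v^2$. ∎

### B.5 Proof of Theorem 3.4

Max-Cut is APX-hard on cubic graphs (Alimonti and Kann, 2000). So there is $\kappa>0$ such that, given a simple cubic graph $(V,E)$, it is NP-hard to find a cut within $\kappa|V|$ edges of the maximum.

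**Part I: the MDP.** Orient the edges arbitrarily, and fix a small rational $\tau\le1/2$. The states are the vertices, two *testers* $t_{e,0},t_{e,1}$ per edge, and an absorbing sink. Thus $|\mathcal S|\le5|V|$. For each edge $e=(v,v')$, add the transitions

$$\begin{aligned}&(t_{e,1},1)\to v,&&(v,1)\to v',&&(v',1)\to t_{e,1},\\&(t_{e,0},1)\to v',&&(v',0)\to v,&&(v,0)\to t_{e,0}.\end{aligned}$$

Those leaving a tester have probability $\tau$, and those leaving a vertex have probability $\tau/3$. All remaining probability goes to the sink. Action $a$ at a tester costs $a$, and every other pair costs $\eta$.

**Part II: the objective.** Write $p_s$ for $p_s(1)$, and subtract $\eta$ from all costs, so that only testers contribute. There are three kinds of terms.

- The event that a tester $t$ is first visited at time $k$ is independent of $f(t)$. So first visits up to time $3$ contribute a quantity $X(p)\ge0$, which vanishes if $p_t=\eta$ for all testers.
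- Up to time $3$, a tester can be revisited only by starting there and following its own triangle above.
- Times $k\ge4$ contribute at most $\sum_{k\ge4}\tau^k\le2\tau^4$ in absolute value.

Hence, up to an error of at most $2\tau^4$,

$$\frac{J_{\mathrm P,0}(p)-\eta}{1-\gamma}=X(p)+\frac{(1-\eta)\gamma^3\tau^3}{9|\mathcal S|}\sum_{e=(v,v')}\Big(p_{t_{e,1}}p_vp_{v'}+p_{t_{e,0}}(1-p_v)(1-p_{v'})\Big).$$

The right side is smallest when all testers have $p_t=\eta$. Put $p_v=\frac12+(\frac12-\eta)y_v$ with $y\in[-1,1]^V$. With all testers at $\eta$, the right side equals a constant plus $M\tau^3Q(y)/|\mathcal S|$, where

$$Q(y):=\sum_{(v,v')\in E}y_vy_{v'},\qquad M:=\eta(1-\eta)(1-2\eta)^2\gamma^3/18.$$

**Part III: rounding.** Let $\epsilon_0:=(1-\gamma)\tau^4$. An $\epsilon_0$-minimizer over $\mathcal P_\eta$ satisfies $Q(y)\le\min Q+5\tau|\mathcal S|/M$. Since $Q$ is affine in each coordinate, we can round $y$ to $\{\pm1\}^V$ one coordinate at a time without increasing $Q$. The resulting cut has $(|E|-Q)/2$ edges, so it is within $25\tau|V|/(2M)$ of the maximum. Choosing $\tau\le2M\kappa/25$ completes the reduction. ∎

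### B.6 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* As $\xi$ increases, $f_\xi$ runs through a chain of distinct policies $f_1\le f_2\le\cdots$, ordered statewise. The lengths of the corresponding intervals are positive weights that sum to one. Such weighted chains are in bijection with the points of $\mathcal P$. We show that each $d\in\mathcal D$ is represented by exactly one of them.

For existence, maintain a residual in $t\mathcal D$, starting from $d$ with $t=1$. While $t>0$, every state has a positive residual entry. Let $f$ play the first such action in every state. Subtract the largest multiple of $d^f$ that keeps the residual nonnegative, and decrease $t$ by that multiple. Each step sets a new entry to zero. So the process ends after at most $|\mathcal S||\mathcal A|$ steps, and its policies form a chain.

For uniqueness, take any chain that represents $d$. Since $\mu_0>0$, the policy $f_1$ must play the first action in the support of $d(s,\cdot)$ at every state. If the chain continues, some action of $f_1$ is never played again. That entry of the residual vanishes after subtracting the term of $f_1$, so its weight is the largest admissible multiple. If the chain stops, the same holds with weight one. By induction, the chain is the one constructed above.

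The map $d_{\mathrm S}$ is thus a continuous bijection between compact sets, and hence a homeomorphism. Since $H_\omega$ is convex in $d$, its local minimizers are global. Finally, the weights solve a triangular linear system whose entries have polynomial bit length. Applying the process to an optimal $d$ therefore takes polynomial time. ∎

*Proof of Theorem 4.2.* Let $P_p$ and $c_p$ be the transition matrix and expected cost vector of the stochastic policy $p$, for an arbitrary cost $c$. Define

$$D(p):=\det(I-\gamma P_p)>0,\qquad N(p):=-\det\begin{pmatrix}I-\gamma P_p&c_p\\(1-\gamma)\mu_0^\top&0\end{pmatrix}.$$

The Schur complement formula gives $N(p)=D(p)\langle c,d_{\mathrm A}(p)\rangle$. In both matrices, row $s$ is affine in $p_s$ and does not depend on the other parameters. By multilinearity of the determinant,

$$D(p)=\sum_f\Big(\prod_sp_s(f(s))\Big)D(f),\qquad N(p)=\sum_f\Big(\prod_sp_s(f(s))\Big)D(f)\langle c,d^f\rangle.$$

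Dividing the second identity by the first proves the claim on occupancy measures.

For sampling, add a root to $\mathcal S$. For each action $a$, draw an arc labeled $a$ from $s$ to $s'$ with weight $\gamma p_s(a)P(s'|s,a)$, and one from $s$ to the root with weight $(1-\gamma)p_s(a)$. A step of the random walk on this graph needs at most one simulator call.

Wilson's (1996) algorithm returns a spanning tree directed to the root, with probability proportional to the product of its weights. Its expected number of steps is $\operatorname{tr}(I-\gamma P_p)^{-1}\le|\mathcal S|/(1-\gamma)$. Let $f(s)$ be the label of the tree arc leaving $s$. By the matrix-tree theorem, the trees with labeling $f$ have total weight $D(f)\prod_sp_s(f(s))$. Hence $f\sim\nu_p$. ∎
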